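\documentclass{article}
\usepackage{amsmath,amssymb,a4}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\JL}{\mathcal{J}^0_\Lambda}
\newcommand{\proof}{\smallskip\noindent{\bf Proof: }}
\newcommand{\proofof}[1]{\smallskip\noindent{\bf Proof of #1: }}
\newcommand{\qed}{\hfill$\blacksquare$\medbreak}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}

\title{Limits to the accuracy of the \\ inverse bidiagonal algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse bidiagonal algorithm of Leite, Saldanha and Tomei reconstructs an $n\times n$ Jacobi matrix from spectral data, with an accuracy which depends on a permutation of the eigenvalues. We determine how much the best permutation can achieve, to first order in the rounding errors. For every spectrum in $[-1,1]$ with smallest gap $e^{-o(n)}$, there are Jacobi matrices for which each of the $n!$ permutations amplifies some rounding error exponentially, although the problem has condition number $e^{o(n)}$. For such spectra we find the worst case number of digits lost, up to a factor $1+o(1)$, both for the best permutation and for the best tight permutation. The first number is asymptotically at least half of the second. For Jacobi matrices with independent Gaussian entries, the best permutation loses $\Theta(n\log\log n)$ digits with probability tending to one.
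\end{abstract}

\noindent{\bf Keywords:} Jacobi matrix, inverse eigenvalue problem, bidiagonal coordinates, rounding errors, Leja ordering.

\smallskip
\noindent{\bf MSC-class:} 65F18; 65G50.

\section{Introduction}

A {\it Jacobi matrix} $T$ is real, symmetric and tridiagonal, with diagonal entries $a_1,\dots,a_n$ and positive off-diagonal entries $b_1,\dots,b_{n-1}$. It is determined by its spectrum $\Lambda$ and by its {\it norming constants} $w_i>0$, the first coordinates of its unit eigenvectors. We write $\JL$ for the set of Jacobi matrices with spectrum $\Lambda$. Algorithms to recover $T$ were given by de Boor and Golub, Gragg and Harrod, and Laurie (\cite{BG}, \cite{GH}, \cite{Laurie}).

In \cite{LST}, Leite, Saldanha and Tomei introduced the {\it inverse bidiagonal algorithm}, which still makes sense when some $b_k$ vanish. It requires a permutation $\pi$ of the eigenvalues. Label them $\lambda_1,\dots,\lambda_n$ in the order given by $\pi$ and set
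\[ N_j(z)=\prod_{i\le j}(z-\lambda_i),\qquad
\beta_k=\frac{w_{k+1}|N_k(\lambda_{k+1})|}{w_k|N_{k-1}(\lambda_k)|}. \]
From the eigenvalues and the {\it bidiagonal coordinates} $\beta_k$, the algorithm fills a triangular array. Its first row consists of explicit sums, and the other rows follow from a recursion which also yields $T$. The experiments in \cite{LST} show that accuracy depends strongly on $\pi$. They favor {\it tight} permutations, those with $|\beta_k|\le|\lambda_{k+1}-\lambda_k|$ for all $k$. An error analysis was left open.

The algorithm is a form of the modified Chebyshev algorithm of Sack, Donovan and Wheeler, with the Newton polynomials $N_j$ as auxiliary basis (see \cite{Gautschi}). The sensitivity of $T$ to modified moments, which form the first row of the array, was studied by Gautschi and by Beckermann and Bourreau (\cite{Gautschi}, \cite{BB}), and a poor basis is well known to be harmful. One might expect a good permutation to remove the difficulty. Leja orderings play this role in Newton interpolation (\cite{Reichel}). For Gaussian elimination, the analogy drawn in \cite{LST}, Shah and Urschel proved that every nonsingular matrix has a row permutation with polynomial growth (\cite{SU}). In this paper we show that here a good permutation need not exist, and we compute the loss.

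A {\it single error} multiplies one entry of the array, or one summand in its first row, by $1+\epsilon$; all other operations are exact. A dot denotes the derivative at $\epsilon=0$. Let $A_{n'}(T,\pi)$ be the maximum, over single errors, of the Frobenius norm of the leading $n'\times n'$ block of $\dot T$, and let $A=A_n$. Thus $\log_{10}A$ counts digits lost, to first order. The {\it two-sided} algorithm of \cite{LST} computes only the top half of $T$ from these data, so its amplification is at least $A_{\lfloor n/2\rfloor}$.

The obstruction is already visible for $T=\diag(\nu_1,\dots,\nu_q)\oplus G$, where $G$ is $2\times2$ with eigenvalues $x,x'$ and norming constants $v,v'$. Put $\Pi(z)=\prod(z-\nu_i)$. As we shall see, row $1$ of the array encodes the masses $v^2/\Pi(x)$ and $v'^2/\Pi(x')$, while row $q+1$ encodes $v^2$ and $v'^2$. Up to scaling, a row stores the sum of its two masses and the mass of the eigenvalue listed second. The other mass is lost if it is much the smaller one. If $|\Pi(x)/\Pi(x')|=K^2$ and $v^2=Kv'^2$, then row $1$ needs $x'$ first and row $q+1$ needs $x$ first. Either order costs a factor $K$ in relative accuracy, and $K$ may be exponential in $q$.

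Two numbers measure such conflicts. For $S\subset\Lambda$ and $x\in\Lambda$, set
\[ U_S(x)=\sum_{\nu\in S\setminus\{x\}}\log|x-\nu|,\qquad
\Delta(\Lambda)=\max_{S,x,x'}\big(U_S(x')-U_S(x)\big). \]
For an ordering $\sigma$ of $\Lambda$ with initial segments $\emptyset=S_0\subset\dots\subset S_n$, set
\[ d_\sigma(x,x')=\max_k\big(U_{S_k}(x')-U_{S_k}(x)\big)\ge0,\qquad
\rho(\Lambda)=\max\frac1r\sum_{i=1}^r d_\sigma(x_i,x_{i+1}). \]
The last maximum is over all $\sigma$ and all cycles $x_1,\dots,x_r,x_{r+1}=x_1$ of $r\ge2$ distinct eigenvalues. Clearly $\Delta/2\le\rho\le\Delta$. Throughout, $C$ and the constants implicit in $O(\cdot)$ are absolute.

\begin{theo}\label{main}
Let $\Lambda\subset[-1,1]$ have $n\ge10$ elements and smallest gap $\gamma$, and let $\ell=\log(1/\gamma)$. Then
\[ \sup_{T\in\JL}\ \min_{\pi\ {\rm tight}}\ \log A(T,\pi)=\Delta+O(\ell), \]
\[ \rho-C\big(\ell+\sqrt{\rho\ell}\,\big)\ \le\
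\sup_{T\in\JL}\ \min_\pi\ \log A(T,\pi)\ \le\ \rho+C\ell. \]
\end{theo}

The reconstruction problem itself has condition number at most $\gamma^{-C}$ (lemma \ref{cond}). We shall see that $\Delta\ge\lfloor\frac{n-1}2\rfloor\log2$ for every $\Lambda$, so the error terms above are of lower order when $\ell=o(n)$. For such spectra, no rule for choosing $\pi$ saves asymptotically more than half of the digits lost by the best tight permutation in the worst case. For some spectra, half can indeed be saved.

\begin{coro}\label{expo}
For $\Lambda$ as above and $5\le n'\le n$, there is a nonempty open subset of $\JL$ on which $A_{n'}(T,\pi)\ge\gamma^C2^{n'/4}$ for all $\pi$. If $\Lambda$ is equally spaced from $-1$ to $1$, there is one on which $A(T,\pi)\ge n^{-C}3^{n/2}$ for all $\pi$.
\end{coro}

These matrices are nearly reducible. The phenomenon is also typical of the random matrices used as a benchmark in \cite{LST}.

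\begin{theo}\label{random}
Let the $a_k$ be standard Gaussians and the $b_k$ absolute values of standard Gaussians, all independent. Fix $\eta>0$ and let $n'=n$ or $n'=\lfloor n/2\rfloor$. With probability tending to $1$ as $n\to\infty$,
\[ (\log n)^{(1/6-\eta)n'}\ \le\ \min_\pi A_{n'}(T,\pi)\ \le\ (\log n)^{(1/4+\eta)n}. \]
\end{theo}

Sections 2 and 3 contain the perturbation formulae. The lower bounds in theorem \ref{main} are proved in section 4 and the upper bounds in section 5. Section 6 treats random matrices and the free Laplacian.

\section{The inverse bidiagonal algorithm}

Let $\mu$ be the measure with mass $w_i^2$ at $\lambda_i$. Its monic orthogonal polynomial $p_k$ is the characteristic polynomial of the leading $k\times k$ block of $T$, and $h_k=\int p_k^2\,d\mu=(b_1\cdots b_k)^2$. Let $\chi_k$ be the characteristic polynomial of the block in rows $k+1,\dots,n$, with $\chi_n=1$ and $\omega=\chi_0$. The function $m_k=\chi_k/\chi_{k-1}$ is the top left entry of the resolvent of the block in rows $k,\dots,n$. In particular,
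\[ m(z):=m_1(z)=\sum_i\frac{w_i^2}{z-\lambda_i}. \]

The algorithm in section 4 of \cite{LST} computes an upper triangular array by
\begin{align}
\tilde r_{1j}&=\sum_{l\ge j}(\beta_j\cdots\beta_{l-1})^2\,
\frac{N_{j-1}(\lambda_l)}{N_{l-1}(\lambda_l)^2},\notag\\
\tilde r_{k+1,j}&=(\lambda_j-a_k)\tilde r_{kj}+\beta_j^2\tilde r_{k,j+1}
-b_{k-1}^2\tilde r_{k-1,j}.\label{rec}
\end{align}
Entries outside $1\le k\le j\le n$ are zero. The case $j=k-1$ of (\ref{rec}) gives $b_{k-1}=\beta_{k-1}\sqrt{\tilde r_{kk}/\tilde r_{k-1,k-1}}$, the case $j=k$ gives $a_k$, and the cases $j>k$ give the next row. For a Jacobi matrix we may rescale the columns, which does not affect relative errors. With $s_{kj}=w_1^2(\beta_1\cdots\beta_{j-1})^2\,\tilde r_{kj}$ we have
\begin{align}
s_{1j}&=\sum_{l\ge j}w_l^2N_{j-1}(\lambda_l),\label{first}\\
s_{k+1,j}&=(\lambda_j-a_k)s_{kj}+s_{k,j+1}-b_{k-1}^2s_{k-1,j}.\label{next}
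\end{align}
The three term recursion for $p_k$ shows that $s_{kj}=\int p_{k-1}N_{j-1}\,d\mu$.

To describe errors, add a {\it residual} $\epsilon\delta_{0j}$ to the right side of (\ref{first}), and $\epsilon\delta_{kj}$ to that of (\ref{next}) for $1\le k\le n$, $j\ge k-1$. A single error in the entry $s_{kj}$ corresponds to $\delta_{k-1,j}=s_{kj}$. Below, $[j=k]$ is $1$ if $j=k$ and $0$ otherwise.

\begin{lemma}\label{formula}
The output satisfies
\begin{equation}
\dot m=\sum_{k,j}\delta_{kj}\frac{\chi_k}{\omega N_j}-\delta_{01}m.\label{dm}
\end{equation}
For a single error in the entry $s_{kj}$ we also have
\begin{equation}
\dot m_k=\frac{s_{kj}}{h_{k-1}}\,\frac{\omega}{\chi_{k-1}N_j}-[j=k]\,m_k.\label{dmk}
\end{equation}
\end{lemma}

\proof
Set $F_k=\sum_js_{kj}/N_j$ and $R_k=\sum_j\delta_{kj}/N_j$, and mark perturbed quantities with a hat. For $x\in\Lambda$ we have $1/(z-x)=\sum_jN_{j-1}(x)/N_j(z)$. Hence $\hat F_1=m+\epsilon R_0$. Since $z/N_j=\lambda_j/N_j+1/N_{j-1}$, the recursion becomes
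\[ -\hat b_{k-1}^2\hat F_{k-1}+(z-\hat a_k)\hat F_k-\hat F_{k+1}
=[k=1]\,\hat s_{11}-\epsilon R_k,\qquad 1\le k\le n, \]
with $\hat F_0=\hat F_{n+1}=0$. The inverse of the matrix of this system has $(1,k)$ entry $\hat\chi_k/\hat\omega$ and $(k,1)$ entry $\hat h_{k-1}\hat\chi_k/\hat\omega$. For $\epsilon=0$ this gives
\begin{equation}
F_k(z)=\int\frac{p_{k-1}(x)}{z-x}\,d\mu(x)=h_{k-1}\frac{\chi_k(z)}{\omega(z)}.\label{Fk}
\end{equation}
In general it gives $(1+\epsilon\delta_{01})\hat m=m+\epsilon\sum_{k\ge0}R_k\hat\chi_k/\hat\omega$, and (\ref{dm}) follows.

For an error in $s_{kj}$ with $k\ge2$, the equations $k,\dots,n$ have no residual, so $\hat F_k=\hat b_{k-1}^2F_{k-1}\hat m_k$. Here $\hat F_k=F_k+\epsilon s_{kj}/N_j$ and $\hat b_{k-1}^2=(1+[j=k]\epsilon)b_{k-1}^2$. Logarithmic differentiation gives (\ref{dmk}). For $k=1$, (\ref{dmk}) is a case of (\ref{dm}).
\qed

\section{Norming constants}

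In sections 3 to 5, $\Lambda$ is as in theorem \ref{main}. Thus $\gamma<1/2$, $n\le3/\gamma$ and $|a_k|,b_k\le1$. We write $X\lesssim Y$ for $X\le\gamma^{-C}Y$. The first lemma says that reconstruction is well conditioned; see \cite{Fischer} for an earlier study of this question.

\begin{lemma}\label{cond}
Along any curve of Jacobi matrices through $T\in\JL$, we have $\|\dot T\|\lesssim\max_i\big(|\dot\lambda_i|+|\dot w_i/w_i|\big)$ at $T$.
\end{lemma}

\proof
For a set $S$ of indices let $V_S=\prod_{i\in S}w_i^2\prod_{i<l\in S}(\lambda_i-\lambda_l)^2$, and let $D_k=\sum_{|S|=k}V_S$. Heine's classical formulae give
\[ b_k^2=\frac{D_{k+1}D_{k-1}}{D_k^2},\qquad
a_1+\dots+a_k=\sum_{|S|=k}\frac{V_S}{D_k}\sum_{i\in S}\lambda_i. \]
The logarithmic derivative of each $V_S$ obeys the required bound. By positivity, so does that of $D_k$.
\qed

We also need to pass from a change in the norming constants to a change in the matrix. The next lemma makes no assumption on the size of the entries.

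\begin{lemma}\label{back}
Let $J$ be a Jacobi matrix of order at most $n$ whose eigenvalues differ by at least $g$, and let $b_k$, $p_k$ refer to $J$. Let $u$ be a unit eigenvector with eigenvalue $x$ and $v=u_1>0$. For every index $c$,
\begin{equation}
v\,|p_{c-1}(x)|=|u_c|\,b_1\cdots b_{c-1}.\label{vec}
\end{equation}
If $u_c\ne0$, the zeros of $p_{c-1}$ are at distance at least $gu_c^2/2$ from $x$, and along any curve of Jacobi matrices through $J$,
\[ \Big|\frac{\dot v}{v}-\sum_{k<c}\frac{\dot b_k}{b_k}\Big|\le\frac{5n}{gu_c^2}\,\|\dot J\|. \]
\end{lemma}

\proof
Equation (\ref{vec}) follows from the three term recursion. If $u_c\neq0$, it shows that $p_{c-1}(x)\ne0$. The $(c,c)$ entry of $(z-J)^{-1}$ is $p_{c-1}\chi_c/\omega$. Its residues are nonnegative and add up to $1$, and the residue at $x$ is $u_c^2$. For $0<|z-x|<gu_c^2/2$, the pole at $x$ contributes more than $2/g$ in modulus and the others at most $2/g$. So $p_{c-1}(z)\ne0$.

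Now differentiate the logarithm of (\ref{vec}). We have $\|\dot u\|\le\|\dot J\|/g$, while $x$ and the zeros of $p_{c-1}$ move with speed at most $\|\dot J\|$.
\qed

\section{Matrices with no good permutation}

Split $\Lambda$ into a list $\nu_1,\dots,\nu_q$, a set $X=\{x_1,x_1',\dots,x_r,x_r'\}$ of $2r$ elements, and a remainder. The list and the remainder may be empty. Consider
\[ T_\ast=\diag(\nu_1,\dots,\nu_q)\oplus G\oplus G',\qquad n'=\min(n,\,q+2r+1). \]
Here $G'$ is any Jacobi matrix having the remainder as spectrum, and $G$ is a Jacobi matrix with spectrum $X$ and norming constants $v_x$. For $1\le k\le q+1$ define
\[ \Pi_k(z)=\prod_{i=k}^q(z-\nu_i),\qquad \alpha_k(x)=\frac{v_x^2}{\Pi_k(x)}. \]

The eigenvalue $x_i'$ serves to turn a relative error in $v_{x_i}$ into an absolute error in $G$. Write $v_{x_i'}^2=\tau_iv_{x_i}^2$ and $P_Y(z)=\prod_{y\in Y}(z-y)$. We impose two conditions.
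\begin{enumerate}
\item[(i)] Each $\tau_i$ lies in $(1,2)$, at distance more than $1/(4^{r+1}n)$ from all the numbers
\[ \frac{P_Y'(x_i)\,\Pi_k(x_i')}{P_Y'(x_i')\,\Pi_k(x_i)},\qquad
\{x_i,x_i'\}\subset Y\subset X,\quad 1\le k\le q+1. \]
\item[(ii)] $\sum_xv_x^2P_Y(x)\ne0$ for every proper subset $Y$ of $X$.
\end{enumerate}
There are at most $4^rn$ numbers in (i), so this open condition excludes at most half of the interval. Condition (ii) excludes finitely many hyperplanes. We may therefore still prescribe the ratios among $v_{x_1},\dots,v_{x_r}$, up to an arbitrarily small change.

Call $\pi$ {\it compatible} if it lists $\nu_1,\dots,\nu_q$ in this order, then $X$, then the remainder. We quote some facts from sections 1, 3 and 4 of \cite{LST}; see also \cite{Atlas}. For compatible $\pi$, the $\beta_k$ are smooth coordinates near $T_\ast$ on the manifold of symmetric tridiagonal matrices with spectrum $\Lambda$. Each $\beta_k$ has the sign of $b_k$, so $T_\ast$ is a limit of matrices in $\JL$. At $T_\ast$, the $\beta_k$ inside a block are the bidiagonal coordinates of that block, and all $\tilde r_{kk}$ are positive. Consequently the output of the algorithm is smooth in $(\beta,\epsilon)$ there.

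In the next two lemmas, $T$ tends to $T_\ast$ within $\JL$.

\begin{lemma}\label{incomp}
If $\pi$ is not compatible, then $A_{n'}(T,\pi)\to\infty$.
\end{lemma}

\proof
Regard each $\nu_i$ as a block. Let $k,\dots,K$ be the positions of the first block of $T_\ast$ whose spectrum is not $\{\lambda_k,\dots,\lambda_K\}$. It is not the last block, so $K<n'$ and $b_K\to0$. Let $j\ge k$ be the first index for which $\lambda_j$ is not an eigenvalue of this block. Set $Y=\{\lambda_k,\dots,\lambda_{j-1}\}$, and make an error in $s_{kj}$.

The vector $N_{k-1}(T)e_1/\sqrt{h_{k-1}}$ is supported on the first $k$ coordinates, and its $k$-th coordinate is $1$. It lies in the spectral subspace of $\lambda_k,\dots,\lambda_n$, which tends to the span of $e_k,\dots,e_n$. Hence it tends to $e_k$, and
\[ \frac{s_{kj}}{h_{k-1}}=\frac{e_k^\ast N_{j-1}(T)e_1}{\sqrt{h_{k-1}}}
\ \longrightarrow\ \kappa:=e_k^\ast P_Y(T_\ast)e_k. \]
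For a $1\times1$ block $\kappa=1$, and for the block $G$ we have $\kappa\ne0$ by (ii). Also, $\omega/(\chi_{k-1}N_j)\to1/((z-\lambda_j)P_Y)$ uniformly on $|z|=2$.

Let $P$ be the characteristic polynomial of the block of $T$ in rows $k,\dots,K$, and let $P_\ast$ be its limit. Then $P$ is a monic orthogonal polynomial for the measure whose Cauchy transform is $m_k$, with squared norm $(b_k\cdots b_K)^2$. Since $\dot P$ is orthogonal to $P$, formula (\ref{dmk}) gives
\[ \frac{d}{d\epsilon}(b_k\cdots b_K)^2=\frac1{2\pi i}\oint_{|z|=2}P^2\dot m_k\,dz
\ \longrightarrow\ \kappa\,\frac{P_\ast(\lambda_j)^2}{P_Y(\lambda_j)}\ne0. \]
Here we used that $P_Y$ divides $P_\ast$. The left side has modulus at most $2nb_KA_{n'}(T,\pi)$, and $b_K\to0$.
\qed

\begin{lemma}\label{comp}
If $\pi$ is compatible and lists $x_i$ before $x_l$, then for $1\le k\le q+1$,
\[ \liminf A_{n'}(T,\pi)\ge\gamma^{Cr}\,\big|\alpha_k(x_l)/\alpha_k(x_i)\big|. \]
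\end{lemma}

\proof
By smoothness we may run (\ref{rec}) at $T_\ast$ itself. Let $Y_j$ consist of the first $j$ elements of $X$ in the order $\pi$. Consider columns $q+1,\dots,q+2r$ of the array, rescaled as in section 2 for the matrix $G$. Any row $(t_1,\dots,t_{2r})$ of this subarray encodes unique real masses $\alpha(x)$, $x\in X$, by
\begin{equation}
\sum_j\frac{t_j}{P_{Y_j}(z)}=\sum_x\frac{\alpha(x)}{z-x},
\qquad\hbox{that is,}\qquad
\alpha(x)=\sum_{j:\,x\in Y_j}\frac{t_j}{P_{Y_j}'(x)}.\label{mass}
\end{equation}
Equivalently, $t_j=\sum_x\alpha(x)P_{Y_{j-1}}(x)$.

The coordinates $\beta$ between blocks vanish, so the subarray evolves by itself. For $k\le q$ we have $a_k=\nu_k$ and $b_k=0$, whatever the subarray contains, and the passage from row $k$ to row $k+1$ multiplies $\alpha(x)$ by $x-\nu_k$. From row $q+1$ on, the recursion is that of a problem of order $2r$. By the proof of lemma \ref{formula}, it returns the block with spectrum $X$ and squared norming constants proportional to the masses in row $q+1$. In the exact run, therefore, row $k$ encodes $\alpha_k$, up to a constant factor which we normalize to $1$.

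By (\ref{mass}), row $k$ has an entry $t_j$ with $x_l\in Y_j$ and $|t_j|\ge\gamma^{2r}|\alpha_k(x_l)|/(2r)$. An error in this entry multiplies the mass of $x$, in rows $k$ to $q+1$, by $1+\epsilon\phi(x)$, where
\[ \phi(x)=\frac{t_j}{P_{Y_j}'(x)\,\alpha_k(x)}\quad(x\in Y_j),\qquad
\phi(x)=0\quad(x\notin Y_j). \]
Since $x_i\in Y_j$, we get $|\phi(x_i)|\ge\gamma^{Cr}|\alpha_k(x_l)/\alpha_k(x_i)|$. The quotient $\phi(x_i')/\phi(x_i)$ is either zero or one of the numbers in (i) divided by $\tau_i$. Hence
\[ \Big|\frac{d}{d\epsilon}\log\frac{v_{x_i}^2}{v_{x_i'}^2}\Big|
=|\phi(x_i)-\phi(x_i')|\ge\gamma^{Cr}\,\big|\alpha_k(x_l)/\alpha_k(x_i)\big|. \]

Apply lemma \ref{back} to $G$ and the eigenvalues $x_i$, $x_i'$, at indices $c$, $c'$ where their eigenvectors are largest. It shows that the products of the first $c-1$ and of the first $c'-1$ off-diagonal entries of $G$ are both $v_{x_i}e^{O(r\ell)}$. These entries are at most $1$, so each one occurring in only one of the two products is at least $\gamma^{Cr}$. Subtracting the two derivative estimates of the lemma, we bound the left side of the last display by $\gamma^{-Cr}\|\dot G\|$.
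\qed

Notice that only errors in stored entries were used. Evaluating each entry exactly before rounding it would not help.

\begin{prop}\label{cycle}
Let $\sigma$ be an ordering of $\Lambda'\subset\Lambda$ and let $n'=\min(n,|\Lambda'|+1)$. Suppose that $d_\sigma$ has mean $\theta$ along a cycle $x_1,\dots,x_r$ in $\Lambda'$, where $4\le2r\le|\Lambda'|$. Then, on a nonempty open subset of $\JL$, we have $\log A_{n'}(T,\pi)\ge\theta-Cr\ell$ for all $\pi$.
\end{prop}

\proof
Choose any $r$ other elements $x_i'$ of $\Lambda'$, and let $\nu_1,\dots,\nu_q$ list $\Lambda'\setminus X$ in the order $\sigma$. Prescribe the ratios of the $v_{x_i}$ so that
\[ \log|\alpha_1(x_{i+1})/\alpha_1(x_i)|=\theta-d_\sigma(x_i,x_{i+1})+O(1),\qquad 1\le i\le r. \]
This is possible because the numbers $\theta-d_\sigma(x_i,x_{i+1})$ add up to zero. Now $\alpha_k(x)=\alpha_1(x)\prod_{j<k}(x-\nu_j)$, and removing $X$ from a set $S$ changes $U_S$ by $O(r\ell)$. Thus, for every $i$,
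\[ \max_k\log|\alpha_k(x_{i+1})/\alpha_k(x_i)|\ge\theta-Cr\ell. \]
Every permutation lists some $x_i$ before $x_{i+1}$. By lemmas \ref{incomp} and \ref{comp}, the conclusion holds for all $T\in\JL$ close enough to $T_\ast$.
\qed

\proofof{the lower bounds in theorem \ref{main}}
Take $\sigma$ and a cycle with mean $\rho$, and let $r=\min(\lfloor n/2\rfloor,\,2+\lfloor\sqrt{\rho/\ell}\rfloor)$. If the cycle is longer than $r$, some $r-1$ consecutive edges have total at least $(r-1)\rho$. Since $d_\sigma\ge0$, closing this path gives a cycle of length $r$ and mean at least $\rho-\rho/r$. In either case proposition \ref{cycle}, with $\Lambda'=\Lambda$, gives the lower bound $\rho-\rho/r-Cr\ell$. As $\rho\le\Delta=O(n\ell)$, this is the bound claimed for arbitrary permutations.

For tight permutations, write $\Delta=U_S(x_1)-U_S(x_2)$. Take $r=2$, no remainder, and a list $\nu_1,\dots,\nu_q$ which ends with $S\setminus X$. Choose $v_{x_2}/v_{x_1}$ between $\gamma^8$ and $\gamma^7$. Then $|\alpha_k(x_2)/\alpha_k(x_1)|\ge\gamma^Ce^\Delta$ for some $k$. In a tight ordering for the $4\times4$ matrix $G$, a later norming constant is at most $(2/\gamma)^3<\gamma^{-7}$ times an earlier one. So a compatible $\pi$ listing $x_2$ before $x_1$ is not tight at $T_\ast$, nor nearby. Lemmas \ref{incomp} and \ref{comp} cover all other permutations.
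\qed

\proofof{corollary \ref{expo}}
Let $x$ be a median of $\Lambda$. Let $x'$ be the extreme point of $\Lambda$ farthest from $x$, and let $S$ consist of the points on the other side of $x$. Then $|x'-\nu|\ge2|x-\nu|$ for $\nu\in S$, so $\Delta(\Lambda)\ge\lfloor\frac{n-1}2\rfloor\log2$. Apply this to any $\Lambda'\subset\Lambda$ with $n'-1$ elements, and use proposition \ref{cycle} with $r=2$.

In the equally spaced case, number the points $0,\dots,n-1$ and let $s=\lfloor n/3\rfloor$. Take $x'=0$, $x=2s$ and $S=\{s+1,\dots,n-1\}\setminus\{2s\}$. Then
\[ e^\Delta\ge\frac{(n-1)!}{2\,s!\,s!\,(n-1-2s)!}\ge n^{-C}3^n, \]
and proposition \ref{cycle} applies again with $r=2$.
\qed

\section{Accuracy and Leja permutations}

Given a positive weight $W$ on $\Lambda$, a {\it Leja ordering} chooses $\lambda_j$ to maximize $W(x)|N_{j-1}(x)|$ over $x\in\Lambda$. Call the maximum $M_j$. A Leja ordering for $W=w$ is tight, directly from the definitions. The following estimate is a weighted form of one by Andrievskii and Nazarov (\cite{AN}), who obtain a better exponent. The idea of comparing a point with its two nearest later neighbors is theirs.

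\begin{lemma}\label{leja}
In a Leja ordering, $W(\lambda_i)|N_j'(\lambda_i)|\ge\gamma^3M_j/32$ for $i\le j$.
\end{lemma}

\proof
Assume $i<j$ and translate so that $\lambda_i=0$. For $i\le k<j$, let $-u_k<0<v_k$ be the points of $\{\lambda_{k+1},\dots,\lambda_j\}$ nearest to $0$ on each side, with the value $\infty$ if a side is empty. Set $H_k=(1/u_k+1/v_k)^{-1}$, so that $\gamma/2\le H_k\le2$. Let $\mu_k$ be the probability measure with masses $H_k/u_k$ at $-u_k$ and $H_k/v_k$ at $v_k$. We claim that, for $i<k<j$,
\begin{equation}
\int|x-\lambda_k|\,d\mu_k(x)\le|\lambda_k|\Big(\frac{2H_k}{H_{k-1}}-1\Big)
\le|\lambda_k|\Big(\frac{H_k}{H_{k-1}}\Big)^2.\label{harm}
\end{equation}
Say $\lambda_k>0$, and suppose first that $u_k,v_k$ are finite. If $\lambda_k>v_k$, the integral is $\lambda_k$ and $H_k=H_{k-1}$. Otherwise $v_{k-1}=\lambda_k$ and $u_{k-1}=u_k$, and the first two terms both equal $(2u_kv_k+\lambda_k(v_k-u_k))/(u_k+v_k)$. The remaining cases follow by sending $u_k$ or $v_k$ to infinity and discarding its nonnegative contribution.

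Let $g_k(x)=\log|x-\lambda_k|-\log(M_{k+1}/M_k)$. For $k<l$,
\[ \sum_{t=k}^{l-1}g_t(\lambda_l)=\log\frac{M_k}{W(\lambda_l)|N_{k-1}(\lambda_l)|}\ge0. \]
For fixed $l$, the mass $\mu_k(\{\lambda_l\})$ is nondecreasing in $k<l$: once $\lambda_l$ is nearest on its side it stays so, while the neighbor on the other side recedes. This mass vanishes for $k\ge l$. Summation by parts for each $l$ gives $\sum_{i<k<j}\int g_k\,d\mu_k\ge0$. By Jensen's inequality and (\ref{harm}),
\[ M_j/M_{i+1}\le(4/\gamma)^2\prod_{i<k<j}|\lambda_k|. \]
Finally, $M_{i+1}\le2M_i$, $|\lambda_j|\ge\gamma$ and $W(\lambda_i)|N_j'(\lambda_i)|=M_i\prod_{i<k\le j}|\lambda_k|$.
\qed

Fix $T\in\JL$. Let $\sigma$ be a Leja ordering for $W=w$, with initial segments $S_k$, and write $y_k=U_{S_k}$. Let $\mathcal C_x$ be the circle of radius $\gamma/n$ around $x\in\Lambda$. On $\mathcal C_x$ we have $\prod_{\nu\in S}|z-\nu|=e^{U_S(x)+O(\ell)}$ for every $S\subset\Lambda$. Also, $y_k-y_{k-1}=O(\ell)$.

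\begin{lemma}\label{compare}
On and inside $\mathcal C_x$ we have $|p_{k-1}|\lesssim e^{y_k(x)}$ for $1\le k\le n$. On $\mathcal C_x$ we have $|\chi_k/\omega|\lesssim e^{-y_k(x)}$ for $0\le k\le n$.
\end{lemma}

\proof
Label the eigenvalues by $\sigma$; the case $k=0$ is trivial. By the minimality of $p_{k-1}$, we have $h_{k-1}\le\int N_{k-1}^2\,d\mu\le nM_k^2$. Since $w_i|p_{k-1}(\lambda_i)|\le\sqrt{h_{k-1}}$, lemma \ref{leja} shows that the residues of $p_{k-1}/N_k$ have modulus $\lesssim\sqrt{h_{k-1}}/M_k\lesssim1$. Partial fractions and the maximum principle give the first bound.

These residues add up to $1$, so $M_k\lesssim\sqrt{h_{k-1}}$. By (\ref{Fk}) and orthogonality,
\[ h_{k-1}\frac{\chi_k(z)}{\omega(z)}N_{k-1}(z)=\int\frac{p_{k-1}(t)N_{k-1}(t)}{z-t}\,d\mu(t). \]
On $\mathcal C_x$ the right side has modulus $\lesssim\sqrt{h_{k-1}}\,M_k\lesssim h_{k-1}$.
\qed

We return to the labels of an arbitrary permutation $\pi$, keeping the functions $y_k$. Set
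\[ E_{0j}=\sum_lw_l^2|N_{j-1}(\lambda_l)|,\qquad
E_{kj}=2|s_{kj}|+|s_{k,j+1}|+b_{k-1}^2|s_{k-1,j}|\quad(k\ge1). \]
Single errors have $|\delta_{kj}|\le E_{kj}$. In floating point arithmetic with unit roundoff $\mathbf u$, and without underflow or overflow, all residuals are at most $Cn\mathbf uE_{kj}+O(\mathbf u^2)$. The upper bounds below therefore also hold for the total first order effect of all rounding errors.

\begin{prop}\label{upper}
If $|\delta_{kj}|\le E_{kj}$ for all $k,j$, then $\|\dot T\|\lesssim\Gamma$, where
\[ \Gamma=\max_{0\le k\le n}\ \max_{i\le j\le l}\
\frac{w_l^2\,|N_{j-1}(\lambda_l)|\,e^{y_k(\lambda_l)}}{w_i^2\,|N_j'(\lambda_i)|\,e^{y_k(\lambda_i)}}\ \ge1. \]
\end{prop}

\proof
By linearity, consider one residual $\delta=\delta_{kj}$. By lemma \ref{cond}, it suffices to bound $\dot\lambda_i$ and $\dot w_i/w_i$. We read them from
\[ \dot m=\sum_iw_i^2\Big(\frac{2\dot w_i/w_i}{z-\lambda_i}+\frac{\dot\lambda_i}{(z-\lambda_i)^2}\Big). \]
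The term $\delta_{01}m$ in (\ref{dm}) contributes at most $1$ to these quantities, and we omit it. Lemma \ref{compare} and $s_{kj}=\int p_{k-1}N_{j-1}\,d\mu$ give
\[ |\delta|\lesssim\max_{l\ge j}\,w_l^2|N_{j-1}(\lambda_l)|e^{y_k(\lambda_l)}. \]
For $i\le j$, the same lemma then gives $|\delta\chi_k/(\omega N_j)|\lesssim\Gamma w_i^2$ on $\mathcal C_{\lambda_i}$. By Cauchy's estimates, $|\dot\lambda_i|+|\dot w_i/w_i|\lesssim\Gamma$.

For $i>j$, the pole at $\lambda_i$ is at most simple, so $\dot\lambda_i=0$. It is absent if $k=0$. For $k\ge1$, put $g=\delta p_{k-1}/(h_{k-1}N_j)$. By (\ref{Fk}), the residue of $\chi_k/\omega$ at any $\lambda_i$ is $w_i^2p_{k-1}(\lambda_i)/h_{k-1}$. Hence $2\dot w_i/w_i=g(\lambda_i)$ for $i>j$, while for $i\le j$ the residue of $g$ at $\lambda_i$ is $\dot\lambda_i$, which we have bounded. Moreover $g(\infty)=0$ if $j\ge k$, and $|g(\infty)|\le2$ if $j=k-1$, because $E_{k,k-1}=2h_{k-1}$. Partial fractions give $|g(\lambda_i)|\lesssim\Gamma$ for $i>j$.
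\qed

The errors of any one step $k$ are thus harmless in a Leja ordering for $W=w^2e^{y_k}$. The loss comes from using one ordering for all steps, and we now find the best compromise.

\proofof{the upper bounds in theorem \ref{main}}
First take $\pi=\sigma$, which is tight. By lemma \ref{leja}, $w_l|N_{j-1}(\lambda_l)|\lesssim w_i|N_j'(\lambda_i)|$ for $i\le j\le l$. Squaring, we see that each quotient in $\Gamma$ is
\[ \lesssim\exp\big((y_j-y_k)(\lambda_i)-(y_j-y_k)(\lambda_l)\big)\le e^\Delta, \]
since $y_j-y_k=\pm U_S$ for some $S$.

Next we use the standard potential associated with a maximum cycle mean (compare \cite{Karp}). Let $\psi(x)$ be the largest sum of $d_\sigma-\rho$ along a path in $\Lambda$ ending at $x$, the empty path included. It is finite because no cycle has positive sum, and
\[ d_\sigma(x,x')+\psi(x)-\psi(x')\le\rho. \]
Let $\pi$ be a Leja ordering for $W=w^2e^\psi$. By lemma \ref{leja}, each quotient in $\Gamma$ is $\lesssim\exp\big(\psi(\lambda_i)-\psi(\lambda_l)+d_\sigma(\lambda_i,\lambda_l)\big)\le e^\rho$.
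\qed

For an example in which half of the digits are saved, take
\[ \Lambda=\{1\}\cup\{j/n^2:0\le j\le n-2\}. \]
Then $U_S(1)=O(1)$ and $U_S(x)=-|S|\log n+O(n)$ for $x\ne1$. A cycle enters the point $1$ at most once, so $\Delta=n\log n+O(n)$ and $\rho=\frac12n\log n+O(n)$.

\section{Benchmarks}

Two classes of matrices are tested in \cite{LST}: Gaussian matrices and perturbations of the free Laplacian. For the first class we use corollary 2.4 of \cite{CGK}. It states that, if independent random variables with densities at most $1$ are added to the diagonal of a fixed symmetric matrix of order at most $n$, then an interval $I$ contains $s$ or more eigenvalues with probability at most $(n|I|)^s/s!$.

\proofof{theorem \ref{random}}
With probability tending to $1$, the following hold.
\begin{enumerate}
\item[(a)] $\operatorname{tr}T^2\le4n$, $\|T\|\le R:=6\sqrt{\log n}$, $\sum|\log b_k|=O(n)$ and $\min b_k\ge n^{-2}$.
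\item[(b)] Every leading block of $T$ has gaps at least $n^{-4}$, and has $O(\log n)$ eigenvalues in every interval of length $(\log n)/n$.
\item[(c)] There is an index $c$ with $|c-2n'/3|\le n^{2/3}$ and $a_c\ge\sqrt{\log n}$.
\end{enumerate}
Items (a) and (c) follow from the law of large numbers and elementary Gaussian estimates. For (b), condition on the $b_k$ and use the quoted estimate, with $|I|=2n^{-4}$, $s=2$ and with $|I|=(\log n)/n$, $s=\lceil10\log n\rceil$. Then take a union bound over the blocks and over half-overlapping intervals covering $[-R,R]$.

Write $\langle x\rangle=\max(1,|x|)$. Let $S$ be a set of eigenvalues of a leading block, and let $x$ be real and at distance at least $n^{-6}$ from $S$. Then
\begin{equation}
\prod_{\nu\in S}|x-\nu|=\langle x\rangle^{|S|}e^{O(n)},\label{prod}
\end{equation}
and the upper bound holds for all complex $x$. Indeed,
\[ \min(1,|x-\nu|)\,\frac{\langle x\rangle}{2\langle\nu\rangle}\le|x-\nu|\le2\langle x\rangle\langle\nu\rangle. \]
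Here $\sum\log\langle\nu\rangle\le4n$ by (a), and $\sum\log\min(1,|x-\nu|)\ge-Cn$ by (b).

Let $L=\log\log n$. For the upper bound, apply theorem \ref{main} to $T/R$, for which $\ell=O(\log n)$; rescaling divides $A$ by $R$. By (\ref{prod}),
\[ d_\sigma(x,x')\le n\max(0,\log\langle x'\rangle-\log\langle x\rangle)+O(n). \]
Around a cycle of length $r$, the positive increments of $\log\langle x\rangle$ add up to half of its total variation, hence to at most $(r/2)\log R$. Thus $\rho\le nL/4+O(n)$, as required.

For the lower bound, call a factor $e^{o(nL)}$ {\it negligible} and a number $x$ {\it moderate} if $|x|\le L$. By (a), each leading block has at most $4n/L^2$ eigenvalues which are not moderate. By (\ref{vec}), used at the largest coordinate, and (\ref{prod}), each moderate eigenvalue of $T$ has norming constant at least $e^{-o(nL)}$.

The spectral measure of $e_c$ has mean $a_c$, so it gives mass at least $1/12$ to $[\frac12\sqrt{\log n},R]$. Hence this interval contains an eigenvalue $\xi$ whose eigenvector has $u_c^2\ge1/(12n)$. By lemma \ref{back}, $\xi$ is at distance at least $2n^{-6}$ from the zeros of $p_{c-1}$, and so $w_\xi=\xi^{-c}e^{O(n)}$. Fix $\pi$ and let $j_0$ be the position of $\xi$. It suffices to show that $A_{n'}\ge\xi^{n'/3}$ up to a negligible factor.

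Suppose first that $j_0\ge n'-4n/L^2$, and put $j=\min(j_0,n')$. By Parseval's identity,
\[ \sum_{k\le j}\frac{s_{kj}^2}{h_{k-1}}=\int N_{j-1}^2\,d\mu\ge w_\xi^2N_{j-1}(\xi)^2. \]
Since all $h_k=e^{O(n)}$, some entry has $|s_{kj}|\ge\xi^{j-c}e^{-O(n)}$. An error in it gives $\dot m=s_{kj}z^{1-k-j}+O(z^{-k-j})$ at infinity. So the moments of $\mu$ of order less than $t=k+j-2$ are stationary, and the moment of order $t$ has derivative $s_{kj}$.

The moment of order $t$ is a polynomial in the first $t$ terms of $a_1,b_1,a_2,\dots$. The last of these occurs only through $h_{i-1}a_i$ if $t=2i-1$, and only through $h_{i-1}b_i^2$ if $t=2i$. By induction the earlier terms are stationary. Thus $s_{kj}$ equals $h_{i-1}\dot a_i$ or $2h_{i-1}b_i\dot b_i$, with $i<n'$. We conclude that $A_{n'}\ge\xi^{j-c}e^{-O(n)}$, and $j-c=n'/3+o(n)$.

Suppose now that $j=j_0<n'-4n/L^2$. Some $\lambda_l$ with $l>j$ is moderate. Make an error in the summand $\delta=w_l^2N_{j-1}(\lambda_l)$ of $s_{1j}$; notice that $|\delta|\ge e^{-o(nL)}$. Let $J$ be the leading block of order $n'$, with eigenvalues $x$ and norming constants $v_x$. Let $Z$ be the set of its eigenvalues which are neither moderate nor within $n^{-6}$ of $\xi$, and put
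\[ f(z)=z^{2c-j}N_{j-1}(z)\prod_{x\in Z}(z-x)^2. \]
The degree of $f$ is $2c+o(n)<2n'$. Hence $\int f\,d\mu=\sum_xv_x^2f(x)$, also for the perturbed matrix. Differentiating and using (\ref{dm}), we get
\begin{equation}
\delta\,\xi^{2c-j}\prod_{x\in Z}(\xi-x)^2
=\sum_xv_x^2\Big(\Big(\frac{2\dot v_x}{v_x}+[j=1]\,\delta\Big)f(x)+\dot xf'(x)\Big).\label{test}
\end{equation}
By lemma \ref{back}, (a) and (b), both $|\dot v_x/v_x|$ and $|\dot x|$ are at most $n^CA_{n'}$. If $j=1$, then $|\delta|\le1$.

We claim that each $v_x^2(|f(x)|+|f'(x)|)$ is at most negligible. It vanishes for $x\in Z$. For moderate $x$, use (\ref{prod}) and Cauchy's estimate. For $x$ within $n^{-6}$ of $\xi$, (\ref{vec}) and (\ref{prod}) give $v_x\le\xi^{-c}e^{O(n)}$, while $|f(x)|+|f'(x)|\le\xi^{2c+o(n)}e^{O(n)}$. This proves the claim. Now (\ref{test}) and (\ref{prod}) yield $\xi^{2c-j}\le e^{o(nL)}(1+A_{n'})$, and $2c-j\ge n'/3-o(n)$.
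\qed

The theorem is asymptotic, and we have not determined the constant in front of $n\log\log n$. The free Laplacian behaves differently: a good permutation exists, but tightness does not guarantee that it is found. The strategy of \cite{LST} sorts the $w_i$ in decreasing order and stops as soon as the permutation is tight. With ties broken as below, it stops at once.

\begin{prop}
Let $n=2p$, $a_k=0$ and $b_k=1/2$, and number the eigenvalues from largest to smallest. The order $\pi=(p,p+1,p-1,p+2,\dots,1,n)$ has nonincreasing norming constants and is tight, and $A(T,\pi)\ge1.79^n$ for large $n$. A Leja ordering $\sigma$ for $W=w$ has $A(T,\sigma)\le n^C$.
\end{prop}

\proof
Let $\varphi$ be a right angle divided by $n+1$. The eigenvalues are $\cos2i\varphi$, with norming constants proportional to $\sin2i\varphi$; these do not increase along $\pi$. At each step the indices already listed are those strictly between some $i$ and $i'$, and the next two are $i$ and $i'$. Either $i+i'=n+1$, or $i+i'=n$ and $i'$ comes first. By the product formula for a difference of cosines, the values of $w|N_{k-1}|$ at $i$ and $i'$ are, up to a common factor,
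\[ \prod_{t=1}^{i'-i}\sin(i+i'-t)\varphi\qquad\hbox{and}\qquad\prod_{t=1}^{i'-i}\sin(i+i'+t)\varphi. \]
They are equal if $i+i'=n+1$, and the second is larger if $i+i'=n$. So $\pi$ is tight.

Let $s=\lfloor n/4\rfloor$ and $j=2s+1$. The zeros of $N_{j-1}$ are $\pm\sin(2t-1)\varphi$ for $t\le s$, and $\lambda_1=\sin\varphi$. By (\ref{dm}), an error in the summand $w_n^2N_{j-1}(\lambda_n)$ of $s_{1j}$ gives
\[ \Big|\frac{2\dot w_1}{w_1}\Big|=\frac{w_n^2|N_{j-1}(\lambda_n)|}{w_1^2|N_j'(\lambda_1)|}
\ge n^{-C}\prod_{t\le s}\cot^2(2t-1)\varphi. \]
The logarithm of the product, divided by $n$, tends to $\frac2\pi\int_0^{\pi/4}\log\cot t\,dt=0.5831\ldots>\log1.79$. Lemma \ref{back} gives the lower bound.

Finally, $2^kp_k$ and $2^{n-k}\chi_k$ are Chebyshev polynomials of the second kind, of the form $\sin d\vartheta/\sin\vartheta$ at $z=\cos\vartheta$ with $1\le d\le n+1$. At the top of each circle $\mathcal C_x$ their moduli lie between $n^{-C}$ and $n^C$. Lemma \ref{compare} therefore gives $y_k(x)=-k\log2+O(\log n)$ for all $x$. The norming constants are within a factor $n$ of each other, so $\Gamma\le n^C$ for the ordering $\sigma$, by lemma \ref{leja}. Proposition \ref{upper} completes the proof.
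\qed

\end{document}
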